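# CONDITIONING OF DIRECTION-SET UPDATES WITH SEVERAL QUASI-NEWTON CONDITIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Coope and Hutchinson showed that the equations for a least-change update matching $n$ second directional derivatives and one quasi-Newton condition are nonsingular exactly when the step has at least three nonzero components in the current direction set. This test is extended to eigenvalue bounds for any number $m<n$ of independent steps, with constants independent of $n$. Let $\delta$ be the distance from the span of the steps to the nearest subspace giving singular equations. The least eigenvalue lies between a positive multiple of $\delta^{2\alpha_m}$ and $8\delta^2$, where $\alpha_m=m+1$ for $m\le3$ and $\alpha_m\le(4m+1)/3$ for larger $m$. When $n\ge2m+1$, no number below $m+1$ can replace $\alpha_m$. A second lower bound, a product of distances from sparsity, is best possible for $n\ge 2m+1$ up to a factor depending on $m$. Finally, if $m\le q<n$, discarding $q$ suitably chosen directional derivatives always leaves a least eigenvalue of at least $(1-m/(q+1))^2$.

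**Key words.** Direction-set updates, multiple secant equations, poisedness, distance to ill-posedness, Hadamard product.

**AMS subject classifications.** 15A42, 65F35, 90C53, 90C56.

**1. Introduction.** Least-change updates, which go back to Greenstadt [8] and are surveyed in [5], alter a Hessian estimate as little as possible subject to linear interpolation conditions. They are reliable only when those conditions are far from linearly dependent. Coope and Hutchinson [3] studied this question for a method that measures the curvature along $n$ directions and also imposes one quasi-Newton condition. If the unit vector $u$ represents the step in terms of the directions, the update requires the solution of a system with matrix

$$A=I-2\,\mathrm{diag}(uu^T)+uu^T. \tag{1.1}$$

Their Theorem 4.1 states that $A$ is positive definite if $u$ has at least three nonzero components, and positive semi-definite of rank $n-1$ otherwise. It covers a single step and gives no estimate of the least eigenvalue.

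In this paper the steps span a subspace $\mathcal H$ of any dimension $m<n$. Section 2 shows that the least eigenvalue lies between $\omega^2$ and $2\omega^2$, where $\omega^2$ is the least eigenvalue of the entrywise square $P\circ P$ of the orthogonal projector onto $\mathcal H^\perp$. Section 3 bounds $\omega$ below by a product of distances from sparsity. The main result, Theorem 4.3, is the estimate

$$c_m\delta^{\alpha_m}\le\omega\le2\delta$$

in terms of the distance $\delta$ to a singular problem, a comparison of the kind studied by Demmel [4]. It holds for every $\mathcal H$. The exponent is best possible for $m\le3$ and within a factor $4/3$ of best possible for all $m$. Section 5 determines the exact value of $\omega$ that can be guaranteed by discarding a given number of curvature conditions.

The matrix $P\circ P$ is familiar in statistics. It is nonsingular under the row deletion condition of Anderson and Rubin [1], a fact that also follows from the splitting theorem of Lovitz and Petrov [12]. Its generic nonsingularity, and its conditioning for random subspaces, are treated in [6]. Diagonal dominance bounds $\omega$ below when every $P_{ii}$ exceeds $\frac12$.

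The closest deterministic estimates are those of Horn, Luo, Xu and Yang [10] and Luo and Yang [13]; see also [2]. For $m=1$ the lower bounds of Sections 3 and 4 follow from [10]. For larger $m$, however, these estimates for $P\circ P$ vanish as soon as $\mathcal H$ contains a nonzero vector with at most $m+1$ nonzero components, even when the problem is well conditioned. The Łojasiewicz inequality bounds $\omega$ below by some power of $\delta$, but general estimates of that power grow exponentially with the number of variables [11].

**2. Directional derivatives and several quasi-Newton conditions.** Let the directions $s_1,\dots,s_n$ be the columns of an invertible matrix $S$. As in [3], write the new Hessian estimate as $B^+=S^{-T}[I+E]S^{-1}$. The conditions to be imposed are

$$s_i^TB^+s_i=\gamma_i,\quad i=1,\dots,n,\qquad B^+p_j=y_j,\quad j=1,\dots,m,$$

where $1\le m<n$ and the steps $p_j$ are linearly independent. Let $\mathcal H$ be the span of the vectors $S^{-1}p_j$. Let the columns of $U$ and $V$ be orthonormal bases of $\mathcal H$ and $\mathcal H^\perp$, so that $P=VV^T=I-UU^T$. After taking linear combinations, the quasi-Newton conditions become $(I+E)U=Z$. A symmetric solution requires $U^TZ$ to be symmetric [15]. This holds for a quadratic objective and is assumed here.

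Let $\mathrm{off}(X)$ denote $X$ with its diagonal set to zero, and let $\Gamma=\mathrm{diag}(\gamma_i)$. The Lagrange conditions for minimizing $\|E\|_F$ over symmetric $E$ give

$$I+E=\Gamma+\mathrm{off}(\Lambda U^T+U\Lambda^T).$$

A skew-symmetric part of $U^T\Lambda$ cancels from this expression. So $\Lambda$ is sought in the space $\mathcal L$ of $n\times m$ matrices for which $U^T\Lambda$ is symmetric, and it must satisfy

$$\mathcal A(\Lambda):=\mathrm{off}(\Lambda U^T+U\Lambda^T)\,U=Z-\Gamma U. \tag{2.1}$$

The operator $\mathcal A$ maps $\mathcal L$ to itself, and for $m=1$ it is the matrix (1.1). Throughout, $D=\mathrm{diag}(d_i)$ denotes a real diagonal matrix and $\|\cdot\|$ the Euclidean or spectral norm. Define

$$\omega=\min_{D\ne0}\frac{\|PDP\|_F}{\|D\|_F}. \tag{2.2}$$

Since $\|PDP\|_F^2=\sum_{i,j}P_{ij}^2d_id_j$, this agrees with the description in Section 1.

**Lemma 2.1.** *The operator $\mathcal A$ is self-adjoint, its eigenvalues lie in $[0,2]$, and*

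$$\omega^2\le\lambda_{\min}(\mathcal A)\le2\omega^2 .$$

*Its nullity is the dimension of $\{D:PDP=0\}$.*

*Proof.* Put $X=\Lambda U^T+U\Lambda^T$, and define $X'$ similarly from $\Lambda'\in\mathcal L$. In the trace inner product,

$$\langle\Lambda',\mathcal A(\Lambda)\rangle=\tfrac12\langle\mathrm{off}(X'),\mathrm{off}(X)\rangle,\qquad \|X\|_F^2=2\|\Lambda\|_F^2+2\|U^T\Lambda\|_F^2 .$$

Thus $\mathcal A$ is self-adjoint, and its Rayleigh quotient lies between one and two times $\|\mathrm{off}(X)\|_F^2/\|X\|_F^2$.

The map $\Lambda\mapsto X$ is a bijection from $\mathcal L$ onto $\mathcal T=\{X=X^T:PXP=0\}$, with inverse $\Lambda=XU-\frac12UU^TXU$. This gives the nullity. Moreover, $\|\mathrm{off}(X)\|_F$ is the distance from $X$ to the diagonal matrices, and $\|PDP\|_F$ is the distance from $D$ to $\mathcal T$. So the least value of $\|\mathrm{off}(X)\|_F/\|X\|_F$ on $\mathcal T$ and the number $\omega$ both equal the sine of the smallest angle between these two spaces. □

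The dimension $n$ can be removed from the problem as follows.

**Lemma 2.2.** *Let $0<c\le1$. Suppose that $\|V^TDV\|\ge c$ whenever $\|D\|=1$ and $D$ has at most $2m$ nonzero entries. Then $\omega\ge c/(2\sqrt{2m+1})$.*

*Proof.* Let $D$ be any diagonal matrix with $\|D\|=1$, and put $\epsilon=\|PDP\|=\|V^TDV\|$. Every set of $m+1$ coordinates supports a unit vector $x\in\mathcal H^\perp$, and $|x^TDx|\le\epsilon$. So at most $m$ entries of $D$ exceed $\epsilon$, and at most $m$ are below $-\epsilon$. Keeping only the $m$ largest positive entries and the $m$ most negative entries therefore changes $D$ by at most $\epsilon$ and preserves its norm. Hence $2\epsilon\ge c$.

The three terms in $D=PDP+UU^TD+PDUU^T$ are mutually orthogonal, so

$$\|D\|_F^2\le\|PDP\|_F^2+2m\le(1+8m/c^2)\|PDP\|_F^2 .$$

The result follows. □

**3. Steps that are nearly sparse.** Write $M_T$ for the rows of a matrix $M$ indexed by $T$, except that $D_T$ means the principal submatrix of $D$. Write $\sigma_k(M)$ for the $k$th largest singular value, taken as zero if $k$ exceeds either dimension. Constants implied by $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $m$.

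Because $V_TV_T^T=I-U_TU_T^T$, we may define, for $1\le k\le m$ and $t\ge k$,

$$\kappa_{k,t}=\min_{k\le|T|\le t}\sigma_{|T|-k+1}(V_T)=\min_{k\le|T|\le t}\sqrt{1-\sigma_k(U_T)^2}. \tag{3.1}$$

This number measures how nearly $\mathcal H$ contains a $k$-dimensional subspace supported on $t$ coordinates. It is zero exactly when there is such a subspace. Put

$$\kappa_0=\kappa_{1,1},\qquad\kappa_k=\kappa_{k,2k},\quad k=1,\dots,m .$$

Then $\kappa_1\le\kappa_0$, and $\kappa_0$ is the least row norm of $V$. If $m=1$ and $|u_1|\ge|u_2|\ge\cdots$, then $\kappa_0^2=1-u_1^2$ and $\kappa_1^2=1-u_1^2-u_2^2$.

Rows will be selected by the standard device of maximizing $\mathrm{vol}(M)=\det(MM^T)^{1/2}$; see [14] and the references there. If $M$ has $r$ independent rows and $g_j$ is the distance from row $j$ to the span of the others, then

$$g_j=\frac{\mathrm{vol}(M)}{\mathrm{vol}(M\text{ without row }j)},\qquad\sum_jg_j^{-2}=\mathrm{tr}\,(MM^T)^{-1}\ge\sigma_r(M)^{-2}. \tag{3.2}$$

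**Lemma 3.1.** *Let $\|W\|\le1$ and let $D$ have at most $2m$ nonzero entries. Put $\epsilon=\|W^TDW\|$ and $b_k=\max_{|I|\le k}\sigma_k((DW)_I)$. If $1\le k\le l$ and $b_k>0$, then there is a set $T$ with $k\le|T|\le k+l$ such that*

$$b_k\,\sigma_{|T|-k+1}(W_T)\le\epsilon+m\,b_{l+1}.$$

*Proof.* Let $I$ attain $b_k$. Then $|I|=k$ and $I$ lies in the support of $D$. Let $K$ be the rest of that support. If $(DW)_K$ has rank at most $l$, let $J\subseteq K$ index a basis of its rows. Otherwise let $J$ index $l$ of its rows with greatest volume.

Every row of $(DW)_K$ is within $\sqrt{l+1}\,b_{l+1}$ of the row space of $(DW)_J$. In the first case these distances are zero. In the second, if row $i$ is outside that space, apply (3.2) to $(DW)_{J\cup\{i\}}$ and note that $g_i$ is the smallest of the $g_j$ by the choice of $J$. In the second case we also have $|K\setminus J|\le2m-1-l$.

Let $y$ be a unit vector with $W_Jy=0$, and put $x=Wy$. Then

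$$\|(Dx)_K\|\le m\,b_{l+1},$$

because $(l+1)(2m-1-l)\le m^2$. The identity

$$W^TDWy=(DW)_I^Tx_I+W_K^T(Dx)_K$$

now gives $b_k\|x_I\|\le\epsilon+mb_{l+1}$. With $T=I\cup J$ we have $\|W_Ty\|=\|x_I\|$, and $y$ ranges over the unit vectors of a subspace of codimension at most $|J|=|T|-k$. The minimax characterization of singular values completes the proof. □

**Theorem 3.2.** *Let $0=l_0<l_1<\dots<l_r=m$ and put $k_j=l_{j-1}+1$. Then*

$$\omega\ge\frac{\kappa_0}{2\sqrt{2m+1}}\prod_{j=1}^r\frac{\kappa_{k_j,\,k_j+l_j}}{m+1}. \tag{3.3}$$

*In particular,*

$$\omega\ge\frac{\kappa_0\kappa_1\cdots\kappa_m}{2\sqrt{2m+1}\,(m+1)^m}. \tag{3.4}$$

*Proof.* Take $D$ as in the hypothesis of Lemma 2.2, apply Lemma 3.1 with $W=V$, and put $\tilde b_k=\max\{b_k,\epsilon\}$. For $1\le k\le l\le m$,

$$\kappa_{k,k+l}\,\tilde b_k\le(m+1)\,\tilde b_{l+1}, \tag{3.5}$$

the case $\tilde b_k=\epsilon$ being trivial. Since $\|D\|=1$, we have $\tilde b_1\ge\kappa_0$. Also $DV=V(V^TDV)+UU^TDV$ is within $\epsilon$ of a matrix of rank at most $m$, so $\tilde b_{m+1}=\epsilon$. Apply (3.5) successively to the pairs $(k_j,l_j)$, and then use Lemma 2.2. □

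**Corollary 3.3.** *The operator $\mathcal A$ is positive definite if, for $k=1,\dots,m$, no $k$-dimensional subspace of $\mathcal H$ is supported on $2k$ or fewer coordinates. For $m\le2$ this condition is also necessary.*

*Proof.* Sufficiency follows from (3.4). For necessity, let $k\le2$ and $k\le t\le2k$. If $t$ vectors span a space of dimension at most $t-k$, their outer products lie in a space of dimension $\binom{t-k+1}{2}<t$, and so are linearly dependent. When $\kappa_k=0$, this applies to the rows of some $V_T$ and gives $D\ne0$ with $V^TDV=0$. □

For $m=1$ this is the test of [3]. The qualitative condition is not new. By Edmonds' theorem on disjoint bases [7], it is the Anderson–Rubin condition that $U$, with any one row removed, contains two disjoint sets of $m$ independent rows.

In the present notation, Theorem 2 of [10] gives $\omega\ge\kappa_0\kappa_{1,m+1}$. This is the case $r=1$ of (3.3), with a better constant. By contrast, (3.4) is positive whenever the Anderson–Rubin condition holds. The next result shows that (3.4) has the correct order for all relative sizes of its factors.

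**Theorem 3.4.** *Let $n\ge2m+1$, and let $t_0,\dots,t_m\in(0,1]$ satisfy $t_1\le t_0$. There is a subspace $\mathcal H$ of dimension $m$ with $\kappa_k\asymp t_k$ for $0\le k\le m$ and $\omega\asymp t_0t_1\cdots t_m$.*

*Proof.* Appending zero rows to $U$ preserves each $\kappa_k$ and does not increase $\omega$. By (3.4), it is therefore enough to take $n=2m+1$, estimate the $\kappa_k$, and bound $\omega$ above.

Let $\nu>0$ be a small constant depending only on $m$. Put $\tau_1=\nu t_1/t_0$ and $\tau_j=\nu t_j$ for $2\le j\le m$. For $y\in\mathbf R^{m+1}$, set $y_0=0$ and $z_j=y_{j-1}-\tau_jy_{j+1}$. Define $x=Xy$ by

$$x_{2j-1}=y_j+z_j,\quad x_{2j}=y_j-z_j\quad(1\le j\le m),\qquad x_{2m+1}=y_{m+1},$$

except that $x_1$ is multiplied by $t_0$. Let $\mathcal H^\perp$ be the range of $X$. When $\nu=0$, rows $2,4,\dots,2m,2m+1$ form a fixed unit triangular matrix. So for small $\nu$ we can take $V=XG$ with $\|G\|,\|G^{-1}\|\lesssim1$. In particular, $\sigma_j(V_T)\asymp\sigma_j(X_T)$.

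Put $w_1=t_0^2$ and $w_{j+1}=\tau_jw_j$. For $D=\mathrm{diag}(1,-w_1,w_2,-w_2,\dots,w_m,-w_m,0)$, the quadratic form telescopes:

$$x^TDx=4\sum_{j=1}^m(w_jy_{j-1}y_j-w_{j+1}y_jy_{j+1})=-4w_{m+1}y_my_{m+1}.$$

Hence $\omega\lesssim w_{m+1}\le t_0t_1\cdots t_m$.

The row norms give $\kappa_0\asymp t_0$. For $k\ge1$, the second form of (3.1) shows that only sets with $|T|=2k$ need be examined. When $\nu=0$, the rows of $X$ are

$$t_0e_1,\quad e_1,\quad e_j\pm e_{j-1}\ (2\le j\le m),\quad e_{m+1}. \tag{3.6}$$

For $k=1$, rows 1 and 2 of $X$ involve only two columns and have determinant $2\nu t_1$, so their second singular value is of order $t_1$. No other pair in (3.6) is parallel, so every other pair has second singular value $\gtrsim t_0$. Thus $\kappa_1\asymp t_1$.

Now let $k\ge2$ and $T=\{1,\dots,2k\}$. Only $k+1$ columns of $X_T$ are nonzero, and the last of these has norm $\sqrt2\,\tau_k$. Conversely, $x_T$ determines $y_2,\dots,y_k$ and $z_k$, then $y_1=x_2-\tau_1y_2$, and then $\tau_ky_{k+1}=y_{k-1}-z_k$, all with bounded coefficients. Hence $\sigma_{k+1}(X_T)\asymp t_k$.

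For any other $T$ of size $2k$, we show that the rows (3.6) indexed by $T\setminus\{1\}$ have rank at least $k+1$. This gives $\sigma_{k+1}(X_T)\gtrsim1$ for small $\nu$. Group these rows by the position of their last nonzero entry, and let $I$ be the set of positions that occur. Each group has at most two rows, so $|I|\ge k$. The rank is at least $|I|$, so suppose that $|I|=k$. Then at most one group has a single row, and it suffices to find $e_i$ in the span with $i\notin I$.

If $1\in I$, then group 1 has a single row and all the others have two. As $T\ne\{1,\dots,2k\}$, some $j\in I$ with $j\ge2$ has $j-1\notin I$. The span of group $j$ contains $e_{j-1}$.

If $1\notin I$, choose a group $j$ with two rows. The span contains $e_{j-1}$. Whenever it contains $e_i$ with $i\in I$ and $i<j$, it also contains $e_{i-1}$. This descent stops at an index outside $I$. □

The first four rows of $X$ are dependent when $m\ge2$, so $\mathcal H$ contains a nonzero vector with at most four nonzero components. For $m\ge3$ the bounds of [10, 13] therefore vanish on all these examples.

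**4. The distance to a singular problem.** For $m\ge3$, sparsity no longer decides whether $\mathcal A$ is singular. For example, if $m=3$ and $n=6$ then $\kappa_3=0$, but $\mathcal A$ is singular only when some nonzero quadratic form vanishes on all six rows of $V$. To cover every case, define

$$\delta=\min\|P-P'\|,$$

where $P'$ ranges over the orthogonal projectors of rank $n-m$ for which (2.2) is zero.

Call a matrix $W$ *degenerate* if $W^TDW=0$ for some $D\ne0$. Let $\mathrm{dist}(W)$ be its distance, in the spectral norm, from the degenerate matrices of the same size. This distance is at most $\|W\|$. It does not decrease when rows are deleted, and it is unchanged when zero columns are appended. Three further properties are needed.

First,

$$\delta\le\mathrm{dist}(V). \tag{4.1}$$

Indeed $\delta\le1$, and if $\|V'-V\|<1$ then the projector $P'$ onto the range of $V'$ has rank $n-m$ and satisfies $\|P-P'\|=\|(I-P')V\|\le\|V'-V\|$.

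Second, replacing $W_T$ by a nearest matrix of rank at most $|T|-k$ and counting dimensions as in Corollary 3.3 gives

$$\mathrm{dist}(W)\le\sigma_{|T|-k+1}(W_T),\qquad k\in\{1,2\},\quad k\le|T|\le2k. \tag{4.2}$$

Third, let the columns of $O$ be the leading $k$ right singular vectors of $W$, after appending zero columns to $W$ if necessary. If $W'$ is degenerate then so is $W'O^T$, and hence

$$\mathrm{dist}(WO)\ge\mathrm{dist}(W)-\sigma_{k+1}(W). \tag{4.3}$$

Call $(W,D)$ an *$\eta$-pair* if $W$ has at most $2m$ rows, $\|W\|\le1$, $\|D\|=1$ and $\mathrm{dist}(W)\ge\eta>0$. Necessarily $\eta\le1$. Define

$$\beta_1=1,\quad\beta_2=2,\quad\beta_3=3,\qquad\beta_{k+1}=2+\tfrac12(\beta_k+\beta_{k-1})\quad(k\ge3).$$

By induction, $1\le\beta_k-\beta_{k-1}\le2$. The aim is to prove, for $k\le m$, that

$$\max\{\sigma_k(DW),\ \|W^TDW\|\}\gtrsim\eta^{\beta_k}\quad\text{for all }\eta\text{ and all }\eta\text{-pairs}. \tag{4.4}$$

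The first half of the induction is a continuation argument of the usual Lyusternik–Graves type. Its particular feature is that the worst conditioned of the linearized equations can be satisfied by changing one entry of $D$.

**Lemma 4.1.** *Let $k\le m$, and suppose that (4.4) holds for all indices up to $k$. Let $(W,D)$ be an $\eta$-pair in which $W$ has $k$ columns, and put $R=W^TDW$. Then:*

(a) $\|R\|\gtrsim\eta^{\beta_k+1}$.

(b) *If $k\ge2$ and $|y^TRy|\le\tau(\|Wy\|+\eta)$ for all unit vectors $y$, then $\tau\gtrsim\eta^f$, where $f=1+\frac12(\beta_k+\beta_{k-1})$.*

*Proof.* Suppose that $\|R\|\le c_0\eta^{\beta_k+1}$ in case (a), or $\tau\le c_0\eta^f$ in case (b). We obtain a contradiction when $c_0$ is sufficiently small in terms of $m$. Since $f\ge\beta_k$, both cases give $\|R\|\le2c_0\eta^{\beta_k}$.

Consider the triples $(W',D',s)$, with $D'$ diagonal, that satisfy

$$W'^TD'W'=sR,\qquad0\le s\le1,\qquad\|W'-W\|+\|D'-D\|\le\tfrac12(1-s)\eta. \tag{4.5}$$

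They form a compact set containing $(W,D,1)$. Choose one with $s$ least. Then $s>0$, because $D'\ne0$ and $W'$ is not degenerate.

Let $C=D'W'$ have singular values $a_1\ge\dots\ge a_k$ and right singular vectors $v_1,\dots,v_k$. Apply (4.4) to the $(\eta/4)$-pair $(W'/2,\,D'/\|D'\|)$. For small $c_0$, the bound on $\|R\|$ forces

$$a_j\gtrsim\eta^{\beta_j},\qquad j=1,\dots,k. \tag{4.6}$$

The derivative of $W'^TD'W'$ in the direction $(\Delta,\Theta)$, with $\Theta$ diagonal, is $C^T\Delta+\Delta^TC+W'^T\Theta W'$. For any symmetric $F$, the equation $C^T\Delta+\Delta^TC=F$ has a solution whose entries in the singular bases of $C$ are $v_i^TFv_j/(a_i+a_j)$. So the derivative is surjective. This solution satisfies $\|\Delta\|\lesssim\|F\|/a_k$ and, for $k\ge2$,

$$\|\Delta\|\lesssim\frac{\|F\|}{a_{k-1}}+\frac{|v_k^TFv_k|}{a_k}. \tag{4.7}$$

We claim that some direction has derivative $-R$ and satisfies

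$$\|\Delta\|+\|\Theta\|\lesssim c_0\eta. \tag{4.8}$$

In case (a), take $\Theta=0$ and $F=-R$.

In case (b), put $x=W'v_k$, $\xi=\|x\|+\eta$ and $g=\eta^{(\beta_k-\beta_{k-1})/2}$. Then

$$\eta\le g\le1,\qquad \xi\le3,\qquad\|R\|\le2\tau,\qquad|v_k^TRv_k|\le2\tau\xi .$$

If $\xi\le2g$, again take $\Theta=0$ and $F=-R$. By (4.6) and (4.7),

$$\|\Delta\|\lesssim\tau(\eta^{-\beta_{k-1}}+g\eta^{-\beta_k})\lesssim\tau\eta^{1-f}\le c_0\eta .$$

If $\xi>2g$, then $\|x\|\ge\xi/2$, so $|x_i|\gtrsim\xi$ for some $i$. Take

$$\Theta=-\frac{v_k^TRv_k}{x_i^2}\,e_ie_i^T,\qquad F=-R-W'^T\Theta W'.$$

Then $v_k^TFv_k=0$, and both $\|\Theta\|$ and $\|F\|$ are $\lesssim\tau/\xi$. Therefore

$$\|\Delta\|+\|\Theta\|\lesssim\tau g^{-1}\eta^{-\beta_{k-1}}=\tau\eta^{1-f}\le c_0\eta .$$

This proves (4.8).

For small $c_0$, the left side of (4.8) is less than $\eta/2$. Since the derivative is surjective, the implicit function theorem provides a curve through $(W',D')$, with parameter $h$ and initial tangent $(\Delta,\Theta)$, along which the matrix in (4.5) equals $(s-h)R$. For small $h>0$ all of (4.5) holds with $s-h$ in place of $s$. This contradicts the choice of $s$. □

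The second half of the induction removes rows and columns so that the remaining error has the form required in (b).

**Lemma 4.2.** *Inequality (4.4) holds for $k=1,\dots,m$.*

*Proof.* Let $(W,D)$ be an $\eta$-pair. Use the notation of Lemma 3.1, with $\tilde b_k=\max\{b_k,\epsilon\}$. By (4.2), every row of $W$ has norm at least $\eta$, so $\tilde b_1\ge\eta$. Lemma 3.1 and (4.2) give $\eta\tilde b_k\le(m+1)\tilde b_{k+1}$ for $k=1,2$. Since $b_k\le\sigma_k(DW)$, this proves (4.4) for $k\le3$.

Now let $3\le k<m$, assume (4.4) up to $k$, and put

$$\rho=\max\{\sigma_{k+1}(DW),\|W^TDW\|\}>0,\qquad\mu=3\sqrt{2m}\,\rho .$$

If $\mu\ge\eta$ there is nothing to prove, so suppose that $\mu<\eta$. Form $G=D\,[\,W\ \ \eta I\,]$ and choose $T$ to maximize $\mathrm{vol}(G_T)/\mu^{|T|}$, the empty set having volume one. The rows of $G_T$ are independent, so $D_T$ is invertible.

By maximality, each row of $G$ outside $T$ is within $\mu$ of the row space of $G_T$. A row with $|d_i|=1$ is at distance at least $\eta$ from the span of all the other rows, so it belongs to $T$, and $\|D_T\|=1$. Also by maximality, each row of $G_T$ is at distance at least $\mu$ from the span of its other rows. Thus (3.2) gives

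$$\sigma_{|T|}(G_T)\ge\mu/\sqrt{2m}=3\rho. \tag{4.9}$$

Let $y$ be a unit vector. Let $w$ equal $-W_Ty/\eta$ on $T$ and zero elsewhere. The stacked vector $(y,w)$ is annihilated by $G_T$, so

$$|d_i(Wy)_i|\le\mu\,(1+\|W_Ty\|/\eta),\qquad i\notin T.$$

Subtracting the contribution of these rows from $y^TW^TDWy$ and using the Cauchy–Schwarz inequality gives

$$|y^TW_T^TD_TW_Ty|\le(6m+1)\frac\rho\eta\,(\|W_Ty\|+\eta). \tag{4.10}$$

Next, there is a subspace of codimension at most $k$ on which $\|DWy\|\le\rho\|y\|$. For $y$ in that subspace, let $(y',w')$ be the orthogonal projection of $(y,0)$ onto the row space of $G_T$. By (4.9), its norm is at most $\|y\|/3$. Also $W_T(y-y')=\eta w'_T$, so

$$\|W_T(y-y')\|\le\tfrac13\eta\|y\|\le\tfrac12\eta\|y-y'\| .$$

The linear map $y\mapsto y-y'$ is injective, and hence $\sigma_{k+1}(W_T)\le\eta/2$.

Let $O$ contain the leading $k$ right singular vectors of $W_T$. By (4.3), $(W_TO,D_T)$ is an $(\eta/2)$-pair with $k$ columns. By (4.10), it satisfies the hypothesis of Lemma 4.1(b) with $\tau=2(6m+1)\rho/\eta$. Therefore $\rho\gtrsim\eta^{f+1}=\eta^{\beta_{k+1}}$. □

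Put $\alpha_m=\beta_m+1$. The first values are $2,\ 3,\ 4,\ \frac{11}2,\ \frac{27}4$, and induction gives $\alpha_m\le(4m+1)/3$ for $m\ge2$.

**Theorem 4.3.** *For each $m$ there is a constant $c_m>0$ such that, for every $n>m$ and every $m$-dimensional subspace $\mathcal H$ of $\mathbf R^n$,*

$$c_m\,\delta^{\alpha_m}\le\omega\le2\delta .$$

*If $n\ge2m+1$, then $\alpha_m$ cannot be replaced by a number less than $m+1$, and the exponent on the right cannot be increased, even if the constants are allowed to depend on $n$.*

*Proof.* Let $P'$ attain $\delta$, with $P'DP'=0$ and $D\ne0$. Then

$$PDP=P(I-P')DP+PP'D(I-P')P .$$

Each term has Frobenius norm at most $\delta\|D\|_F$, so $\omega\le2\delta$.

For the lower bound, suppose that $\delta>0$. By Lemma 2.2 and (4.1), it suffices to show that $\epsilon=\|W^TDW\|\gtrsim\delta^{\beta_m+1}$ for every $\delta$-pair $(W,D)$. By Lemma 4.2, we may assume that $a=\sigma_m(DW)\gtrsim\delta^{\beta_m}$.

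On the span of the leading $m$ left singular vectors of $DW$ we have $\|W^Tx\|\le(\epsilon/a)\|x\|$. As $W$ has at most $2m$ rows, it follows that $\sigma_{m+1}(W)\le\epsilon/a$. If $\epsilon/a>\delta/2$, the required bound holds. Otherwise (4.3) gives a $(\delta/2)$-pair $(WO,D)$ with $m$ columns, and Lemma 4.1(a) gives

$$\epsilon\ge\|O^TW^TDWO\|\gtrsim\delta^{\beta_m+1}.$$

It remains to examine the exponents. In (3.1), $V_T$ may be replaced by $P_T$, so each $\kappa_k$ changes by at most $\|P-P'\|$ when $P$ is changed to $P'$. By (3.4), every singular problem has some $\kappa_k=0$. Hence $\delta\ge\min_k\kappa_k$. Theorem 3.4 with all $t_k=t$ now gives $\delta\gtrsim t$ and $\omega\asymp t^{m+1}$. With $t_1=t$ and the other parameters equal to one, it gives $\omega\asymp t$, while $\delta\le\kappa_1\lesssim t$ by (4.1) and (4.2). Let $t\to0$ in both families. □

**Corollary 4.4.** *For every $\mathcal H$ of dimension $m<n$,*

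$$c_m^2\,\delta^{2\alpha_m}\le\lambda_{\min}(\mathcal A)\le8\delta^2 .$$

*For $m\le3$ and $n\ge2m+1$, both exponents are best possible.*

**5. Discarding conditions.** When $\delta$ is small, some curvature conditions must be given up to obtain a well conditioned system. Suppose that those indexed by $J$ are discarded. In (2.1), $\gamma_i$ is then replaced by 1 for $i\in J$, and $\mathrm{off}(\cdot)$ clears only the diagonal entries outside $J$. Lemma 2.1 and its proof remain valid with $D$ required to vanish on $J$. Write $\omega_J$ for the corresponding minimum in (2.2).

**Theorem 5.1.** *Let $m\le q<n$, and let $J$ maximize $\det(U_J^TU_J)$ among sets of $q$ indices. Then*

$$\omega_J\ge1-\frac m{q+1}.$$

*For every such $m,q,n$, there is a subspace $\mathcal H$ for which no set of $q$ indices gives a larger value. If $q<m$, there is a subspace for which every set of $q$ indices gives $\omega_J=0$.*

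*Proof.* Put $\theta=1-m/(q+1)$ and $M=U_J^TU_J$, which is positive definite. For $i\notin J$, let $u_i^T$ be row $i$ of $U$. By the Cauchy–Binet formula, the determinants belonging to the $q+1$ subsets of $J\cup\{i\}$ of size $q$ sum to

$$(q+1-m)\det(M+u_iu_i^T)=(q+1-m)(1+u_i^TM^{-1}u_i)\det M .$$

None of them exceeds $\det M$, so $1+u_i^TM^{-1}u_i\le1/\theta$. This is the known maximum-volume estimate [14].

Let $x_i$ equal 1 in position $i$, equal $-U_JM^{-1}u_i$ on $J$, and vanish elsewhere. Then $U^Tx_i=0$ and $\|x_i\|^2\le1/\theta$.

Let $D$ vanish on $J$. For $1\le r\le n-q$, let $K$ index the $r$ largest values of $|d_i|$ outside $J$, and let $X$ have columns $x_i$, $i\in K$. Then $X^TDX=D_K$, and $O=X(X^TX)^{-1/2}$ has orthonormal columns in $\mathcal H^\perp$. Hadamard's determinant inequality gives

$$\prod_{j=1}^r\sigma_j(PDP)\ge|\det(O^TDO)|=\frac{\prod_{i\in K}|d_i|}{\det(X^TX)}\ge\prod_{i\in K}\theta|d_i| .$$

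If every leading partial product of one nonincreasing nonnegative sequence is at least that of another, then so is its sum of squares [9, Section 3.3]. Hence $\|PDP\|_F\ge\theta\|D\|_F$.

For sharpness, choose $U$ with $q+1$ rows of squared length $m/(q+1)$ and all other rows zero. Such a matrix exists because every real symmetric matrix, and in particular a projector of rank $m$ and order $q+1$, is orthogonally similar to one with constant diagonal. One of these $q+1$ indices, say $i$, must be retained, and $D=e_ie_i^T$ gives $\|PDP\|_F=P_{ii}=\theta$. If $q<m$, apply the same argument to $\mathcal H=\mathrm{span}(e_1,\dots,e_m)$. □

**Corollary 5.2.** *The nullity of $\mathcal A$ is at most $m$. Discarding $m$ suitable curvature conditions always leaves a system with condition number at most $2(m+1)^2$.*

*Proof.* Take $q=m$. A diagonal matrix with $PDP=0$ is then determined by its entries on $J$. Both statements follow from Lemma 2.1. □

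For $m=1$ this recovers the rank statement in [3, Theorem 4.1]. It also shows that discarding the condition belonging to the largest $|u_i|$ always leaves a condition number of at most 8. The remedy suggested in [3] is to discard the conditions belonging to tiny components, and this need not help. In the example given there, $u$ is proportional to $(1,10^{-8},10^{-8})^T$, and any choice that retains the first condition has $\omega_J\le P_{11}<2\times10^{-16}$.

**6. Concluding remarks.** The test of [3] has been extended to several quasi-Newton conditions and made quantitative, uniformly in $n$. The product bound (3.4) has the best possible order, and the constant in Theorem 5.1 is exact.

One gap remains. For $m\ge4$, Theorem 4.3 places the best exponent between $m+1$ and $\alpha_m\le(4m+1)/3$, but does not determine it. The constants in Sections 3 and 4 have not been optimized. The results concern the linear system that defines the update; as in [3], positive definiteness of $I+E$ must be checked separately before the direction set is changed.
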